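\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Decentralized Universal Adversarial Training without Concavity:\\ Optimal Communication and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
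\maketitle

\begin{abstract}
Decentralized minimax methods are motivated by training against a universal adversarial perturbation, and they are analyzed under strong concavity in that perturbation. We show that the motivation and the assumption conflict: if the first layer of the model has a free bias, the strongly concave formulation has the same stationary points as ordinary training. We then determine the cost of the basic nonconcave case. Here the loss is $\ell$-smooth, nonconvex in the model, and an indefinite quadratic in a perturbation of norm at most $\delta$, where $\delta$ need not be small. We propose SpecTrack, a method with local updates and gradient tracking. On $n$ heterogeneous nodes it finds an $\epsilon$-stationary point of the worst-case loss with $\tilde O(\epsilon^{-5})$ vectors per link, of which only $O(\epsilon^{-3})$ are model vectors, and $\tilde O(\epsilon^{-5}+n^{-1}\epsilon^{-8})$ stochastic gradients per node. We prove that the communication and the leading sample term are optimal up to logarithms. The communication lower bound holds for linear-span methods with any number of local updates, and the sample lower bound holds for all randomized algorithms. Giving up concavity therefore multiplies the optimal gradient complexity by $(\ell\delta/\epsilon)^2$, with exact or stochastic gradients.
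\end{abstract}

\section{Introduction}

In decentralized learning, nodes with different data train one model by exchanging messages with their neighbors. Local updates are used to save messages, and gradient tracking removes the drift that local updates cause on heterogeneous data.

The trained model should also withstand attacks. A \emph{universal perturbation} is a single vector that the attacker adds to every input \cite{uap}, and training against it is a minimax problem \cite{uat}. All nodes face the same perturbation, so the network has to communicate about the adversary as well as the model. Ghiasvand, Reisizadeh, Alizadeh and Pedarsani \cite{src} take this problem as the motivation for Dec-FedTrack, which combines local updates, gradient tracking and descent--ascent. They prove convergence when the loss is strongly concave in the perturbation.

That assumption removes what the problem is about. A bias in the first layer can cancel any one perturbation. An adversary with a unique best response is therefore neutralized at no cost, and training against it gives no robustness. An adversary matters when it has several best responses that the model cannot cancel together, and this calls for a loss that is not concave. The question behind \cite{src} thus remains open: how many messages and samples does a network need to train against a nonconcave adversary that attains its \emph{global} maximum?

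\medskip\noindent\textbf{Contributions.}
Theorem~\ref{thm:collapse} makes the collapse of the concave formulation precise. We then answer the question for losses that are quadratic, of any signature, in the perturbation. Let $\Delta$ be the initial gap and $\sigma^2$ the gradient variance. The communication on a bottleneck link, and the leading term of the stochastic first-order oracle (SFO) complexity per node, are
\[
\tilde\Theta\Big(\frac{\ell^4\delta^3\Delta}{\epsilon^5}\Big)
\qquad\text{and}\qquad
\tilde\Theta\Big(\frac{\ell^5\delta^4\Delta\sigma^2}{n\epsilon^8}\Big).
\]
One algorithm attains both (Theorem~\ref{thm:upper}). The main technical result is the pair of matching lower bounds (Theorem~\ref{thm:lower}). The two theorems also separate the roles of local updates. They reduce the model traffic to $O(\epsilon^{-3})$ vectors, but no number of them reduces the perturbation traffic below $\Omega(\epsilon^{-5})$.

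\section{Related Work}

\subsection{Local Updates and Gradient Tracking}
Correction terms for local steps appear in SCAFFOLD \cite{scaffold}, K-GT \cite{kgt} and Dec-FedTrack \cite{src}. Our random synchronization and Lyapunov function are those of ProxSkip \cite{proxskip}, applied to a nonsmooth objective with an inexact adversary. The square-root saving in model traffic parallels communication sliding \cite{sliding}.

\subsection{Minimax Optimization with a Concave Adversary}
Federated minimax analyses usually assume concavity or a substitute such as the Polyak--\L ojasiewicz condition \cite{src,deng,sharma}. For centralized nonconvex--concave problems on a ball of radius $\delta$, the known complexities are $\tilde O(\ell^2\delta\Delta\epsilon^{-3})$ with exact gradients \cite{lin} and $O(\ell^3\delta^2\Delta\sigma^2\epsilon^{-6})$ with stochastic gradients \cite{sapd}, the latter for a primal--dual gap $\Delta$. Matching lower bounds were recently proved for zero-respecting algorithms \cite{wu} and, with exact gradients, for deterministic algorithms \cite{pan}.

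\subsection{Minimax Optimization with a Nonconcave Adversary}
Given a maximization oracle, $O(\epsilon^{-4})$ subgradient steps suffice for Lipschitz losses \cite{jin,dd}. The closest work is that of Ostrovskii, Barazandeh and Razaviyayn \cite{obr}. They reduce smooth losses on small balls to quadratic ones and implement the oracle by a Krylov method \cite{cd}. They obtain $O(\epsilon^{-13/3})$ at radius $\epsilon^{2/3}$, and the same scheme gives $\tilde O(\epsilon^{-5})$ for quadratics at a fixed radius. So the exponent $5$ was available as an upper bound on one machine with exact derivatives. We know of no matching lower bound, and of no optimal stochastic or decentralized method.

\subsection{Eigenvector Computation and Lower Bounds}
Our attack combines the convex reformulation of the trust-region problem \cite{hk}, the stochastic Chebyshev recurrence of \cite{xu}, and the second-moment analysis of matrix products in \cite{jain}. Our proximal outer loop follows \cite{dg}.

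Simchowitz, El Alaoui and Recht \cite{ser} proved that finding $r$ leading eigenvectors costs $r$ times as many matrix--vector products as finding one. Their theorem suggested our construction. We need a version that survives chaining and unlimited local computation, and we prove it by a different argument. We also use gated chains \cite{cdhs}, Bernoulli oracles \cite{acd}, the odd--even splitting of a path \cite{as,scaman}, and the rotation-invariance argument that reduces adaptive queries to Krylov steps \cite{bn}.

Table~\ref{tab} compares the results.

\begin{table}[h]
\centering\small
\caption{Dependence on $\epsilon$ and $n$. LU: local updates. LB: matching lower bound.}\label{tab}
\begin{tabular}{lllccc}
\toprule
Name & Loss in $y$ & SFO per node & Comm. & LU & LB\\
\midrule
Dec-FedTrack \cite{src} & strongly concave & $O(n^{-1}\epsilon^{-4})$ & $O(\epsilon^{-2})$ & yes & --\\
SAPD+ \cite{sapd,wu} & concave & $O(\epsilon^{-6})$ & centralized & no & yes\\
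Krylov oracle \cite{jin,obr} & any quadratic & $\tilde O(\epsilon^{-5})$, exact & centralized & no & no\\
SpecTrack (this paper) & any quadratic & $\tilde O(\epsilon^{-5}+n^{-1}\epsilon^{-8})$ & $\tilde O(\epsilon^{-5})$ & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}

The $n$ nodes of a connected undirected network solve
\begin{equation}\label{eq:main}
\min_{x\in\R^d}\ \max_{y\in\Y}\ f(x,y)=\frac1n\sum_{i=1}^n f_i(x,y),\qquad \Y=\{y\in\R^q:\|y\|\le\delta\},
\end{equation}
where $f_i(x,y)=\E F_i(x,y;\xi)$. We assume no similarity between the nodes.

\subsection{Motivating example: Universal adversarial training}

Suppose the model $x=(V,\beta,\theta)$ reads its input $a$ only through $Va+\beta$, where the bias vector $\beta$ is free. Let $\mathcal L$ be the clean loss, assumed continuously differentiable. Adding $y$ to every input gives
\begin{equation}\label{eq:absorb}
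f(x,y)=\mathcal L(V,\ \beta+Vy,\ \theta).
\end{equation}
This covers linear models and all smooth networks with a fully connected first layer. It does not cover convolutional layers with tied biases, so it makes no claim about the convolutional experiments in \cite{src}. Strong concavity is usually obtained by subtracting a penalty, so let $\Phi_\lambda(x)=\max_{y\in\Y}\{f(x,y)-\frac\lambda2\|y\|^2\}$ for $\lambda>0$.

\begin{Theorem}\label{thm:collapse}
Assume \eqref{eq:absorb}. Here $\Y$ may be any compact convex set with $0$ in its interior.
\begin{enumerate}
\item[(a)] If $\nabla_xf(x,y)=0$, then $(V,\beta+Vy,\theta)$ is a stationary point of $\mathcal L$.
\item[(b)] If $\mathcal L$ is bounded below and $f(x,\cdot)$ is concave on $\Y$ for every $x$, then $f$ does not depend on $y$.
\item[(c)] Let $x$ be a point at which $f(x,\cdot)-\frac\lambda2\|\cdot\|^2$ is $\mu$-strongly concave on $\Y$, with maximizer $y^*$. Then
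\[
\lambda\|y^*\|\le\|V\|_{\rm op}\|\nabla\Phi_\lambda(x)\|,\qquad \mu\|y^*\|\le\|V\|_{\rm op}\|\nabla\mathcal L(x)\|.
\]
In particular, $x$ is stationary for $\Phi_\lambda$ if and only if it is stationary for $\mathcal L$, and then $y^*=0$.
\end{enumerate}
\end{Theorem}

The resulting loss of robustness is unbounded. Take a uniform label $b=\pm1$, one feature $a=\alpha b$, and squared loss, so that $f=\frac12(V\alpha-1)^2+\frac12(Vy+\beta)^2$. Every pair with $\nabla_xf=0$ has $V=1/\alpha$ and worst-case loss at least $\delta^2/(2\alpha^2)$. The zero model has worst-case loss $1/2$.

We therefore drop concavity and let the sample losses be arbitrary quadratics in $y$. This form is exact for squared loss when the model is affine in its input. For other models it is the second-order surrogate of \cite{obr}. It retains the shared positive curvature that has been linked to universal perturbations \cite{geom}.

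\subsection{Convergence measure}

The worst-case loss $\Phi(x)=\max_{y\in\Y}f(x,y)$ is nonsmooth where maximizers tie. As in \cite{wu,obr}, we use its Moreau envelope
\[
\varphi(x)=\min_z\ \{\Phi(z)+\ell\|z-x\|^2\}.
\]
A random point $x$ is \emph{$\epsilon$-stationary} if $\E\|\nabla\varphi(x)\|^2\le\epsilon^2$.

\subsection{Notation}

Norms are Euclidean or Frobenius unless marked otherwise. The symbols $O(\cdot)$ and $\Theta(\cdot)$ hide universal constants, and a tilde also hides powers of $\log q$ and $\log(\ell\delta/\epsilon)$.

An \emph{oracle call} by node $i$ at $(x,y)\in\R^d\times\Y$ draws a fresh sample $\xi$. It returns $F_i(x,y;\xi)$, $\nabla F_i(x,y;\xi)$ and $\nabla_yF_i(x,0;\xi)$. Vectors in $\R^d$ are \emph{model vectors}, and vectors in $\R^q$ are \emph{perturbation vectors}. An \emph{average} gives every node the mean of one vector per node. It is computed on a spanning tree and uses at most two vectors per link. The nodes share a random seed.

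\section{Proposed Algorithm}

SpecTrack (Algorithm~\ref{alg}) runs $T$ epochs, each of which approximates a proximal step on $\Phi$ from an anchor $w$. Node $i$ updates a local model $x_i$ using a correction $c_i$. Models are synchronized once every $K$ steps on average, and the corrections are then updated as in \cite{src,kgt}. The perturbation is not carried from step to step. The network computes a new one against the current local models.

\begin{algorithm}[h]
\caption{SpecTrack}\label{alg}
\begin{algorithmic}[1]
\State $w_0=0$, \ $\eta=1/(\ell K^2)$
\For{$t=0,\dots,T-1$}
\State Node $i$ sets $x_i=w_t$ and estimates $\nabla_xf_i(w_t,0)$ by $\hat g_i$, using $b_x$ calls
\State $c_i=\frac1n\sum_j\hat g_j-\hat g_i$
\For{$K^2$ local steps}
\State $y=\textsc{Attack}(x_1,\dots,x_n)$
\State Node $i$ estimates $\nabla_xf_i(x_i,y)$ by $\hat g_i$, using $b_x$ calls
\State $\tilde x_i=x_i-\eta\,(\hat g_i+2\ell(x_i-w_t)+c_i)$
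\State With probability $1/K$ (one shared coin): $x_i=\frac1n\sum_j\tilde x_j$. Otherwise: $x_i=\tilde x_i$
\State $c_i=c_i+(\tilde x_i-x_i)/(K\eta)$
\EndFor
\State $w_{t+1}=\frac1n\sum_ix_i$
\EndFor
\State \Return $w_t$ for $t$ uniform in $\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

The attack approximately maximizes
\[
\cQ(y)=\frac1n\sum_if_i(x_i,y)=\text{const}+g^\top y+\tfrac12y^\top Hy
\]
over $\Y$. With $b_y$ calls per node and one average, the network obtains either $\hat g+\hat Hy$ for a chosen $y\in\Y$, or $\hat Hv$ for a chosen $v\in\R^q$. Here $(\hat g,\hat H)$ is a fresh unbiased estimate of $(g,H)$. Fix an integer $k\ge8$, and put
\[
J=\lceil\log_2(200\sqrt q)\rceil,\qquad h=32\ell/k^2.
\]

The attack is built on a procedure $\textsc{Test}(\lambda)$, defined for $\lambda\le\ell$. With fresh estimates $\hat M_t=I+(\hat H_t-\lambda I)/(2\ell)$, let
\[
\hat U_{-1}=0,\qquad \hat U_0=I,\qquad \hat U_{t+1}=2\hat M_t\hat U_t-\hat U_{t-1}.
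\]
A \emph{filter} is the matrix $\hat U_k/(k+1)$, and applying it to a vector takes $k$ averages. The test draws a standard Gaussian $v_0$ and applies $J$ independent filters in turn, obtaining $v_1,\dots,v_J$. It \emph{accepts} if $\|v_j\|\ge\frac12\|v_{j-1}\|>0$ for some $j$, and then returns $u=v_j/\|v_j\|$ for the first such $j$.

\textsc{Attack} has four steps.
\begin{enumerate}
\item Bisect $[-\ell,\ell]$ until the interval has length at most $h$. At each midpoint, run $\Theta(\log k)$ tests. Keep the upper half if most accept, and the lower half otherwise. Let $\bar\lambda$ be the final upper endpoint.
\item Run $\textsc{Test}(\bar\lambda-2h)$ until it returns a vector $u$, at most $\lceil\log_2k\rceil$ times. If it never does, let $u=v_0/\|v_0\|$.
\item Apply $k$ steps of accelerated stochastic gradient ascent (Proposition~\ref{prop:lan}) on $\Y$ to
\[
\tilde\cQ(y)=\cQ(y)+\tfrac12\max\{\bar\lambda,0\}\,(\delta^2-\|y\|^2).
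\]
Call the result $y'$.
\item If $\bar\lambda\le0$, return $y'$. Otherwise the line $y'+tu$ meets the boundary of $\Y$ at $t_-\le0\le t_+$. Draw $t\in\{t_-,t_+\}$ with mean zero and return $y'+tu$.
\end{enumerate}
The last step spends the unused budget on a zero-mean move in a direction of high curvature. A bias cannot cancel such a move.

\section{Convergence Analysis}

Our assumptions parallel those of \cite{src}, with a quadratic form in place of strong concavity.

\begin{Assumption}\label{a:smooth}
Each $\nabla f_i$ is $\ell$-Lipschitz on $\R^d\times\Y$.
\end{Assumption}
\begin{Assumption}
Each $F_i(x,\cdot\,;\xi)$ is a polynomial of degree at most two.
\end{Assumption}
\begin{Assumption}
On $\R^d\times\Y$, $\E\nabla F_i=\nabla f_i$ and $\E\|\nabla F_i-\nabla f_i\|^2\le\sigma^2$.
\end{Assumption}
\begin{Assumption}\label{a:gap}
$\Phi(0)-\inf\Phi\le\Delta$.
\end{Assumption}

\begin{Theorem}\label{thm:upper}
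Let Assumptions \ref{a:smooth}--\ref{a:gap} hold, and let $\epsilon\le\min\{\ell\delta,\sqrt{\ell\Delta}\}$. Take $T=\Theta(\ell\Delta/\epsilon^2)$, $K=\Theta(\ell\delta/\epsilon)$ and $k=\Theta(\sqrt J\,\ell\delta/\epsilon)$ with large enough constants, and
\[
b_x=1+\Big\lfloor\frac{\sigma^2}{\ell^2\delta^2}\Big\rfloor,\qquad
b_y=1+\Big\lfloor\frac{200Jk^3\sigma^2}{n\ell^2\delta^2}\Big\rfloor.
\]
Then the output of SpecTrack is $\epsilon$-stationary. Each link carries $\tilde O(\ell^4\delta^3\Delta/\epsilon^5)$ perturbation vectors and, in expectation, $O(\ell^2\delta\Delta/\epsilon^3)$ model vectors. The number of oracle calls per node is
\[
\tilde O\Big(\frac{\ell^5\delta^4\Delta\sigma^2}{n\epsilon^8}+\frac{\ell^4\delta^3\Delta}{\epsilon^5}+\frac{\ell\Delta\sigma^2}{\epsilon^4}\Big).
\]
\end{Theorem}

A real vector can encode unlimited information, so a lower bound on the number of vectors needs a model. We use the linear-span model of \cite{scaman}, strengthened with random seeds and free coordination.

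\begin{Definition}
In a \emph{span algorithm with $Q$ seeds}, each node holds a subspace of $\R^d$ and a subspace of $\R^q$. The first starts at $\{0\}$. The second starts as the span of $Q$ shared vectors, drawn from any distribution that does not depend on the instance. A node may call its oracle at a point in its subspaces and add the returned vectors to them. It may also send a vector from one of them to a neighbor, who adds it. The output lies in the sum of the model subspaces. Every choice may be random and may depend on all answers received so far by all nodes. The number of oracle calls is finite but unrestricted.
\end{Definition}

SpecTrack is a span algorithm, and so is Dec-FedTrack started from $x=0$, with or without projection onto $\Y$.

\begin{Theorem}\label{thm:lower}
There is a universal $c>0$ such that the following holds whenever $\epsilon\le c\min\{\ell\delta,\sqrt{\ell\Delta}\}$. In suitable dimensions, each of the following algorithms fails to be $\epsilon$-stationary on some instance satisfying Assumptions \ref{a:smooth}--\ref{a:gap}.
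\begin{enumerate}
\item[(a)] Any span algorithm with $Q\ge1$ seeds that sends at most
\[
c\,\frac{\ell^4\delta^3\Delta}{\epsilon^5}
\]
perturbation vectors across a fixed cut with at least $n/3$ nodes on each side. This holds even if $\sigma=0$ and model vectors are free.
\item[(b)] Any randomized algorithm whose total number of oracle calls, over all nodes, is at most
\[
c\,\Big(\frac{\ell^5\delta^4\Delta\sigma^2}{\epsilon^8}+\frac{\ell^4\delta^3\Delta}{\epsilon^5}\Big).
\]
\end{enumerate}
The dimensions are bounded by a polynomial in $\ell\delta/\epsilon$, $\ell\Delta/\epsilon^2$, and $Q$ in (a) or $\sigma/\epsilon$ in (b).
\end{Theorem}

\begin{Remark}
The dimensions are polynomial, so the factors $\log q$ in Theorem~\ref{thm:upper} remain logarithmic on the hard instances. Paths and rings have balanced cuts with at most two links. On them the load of the busiest link is optimal up to logarithms for every $n\ge2$. If a round carries $O(1)$ vectors per link, as in \cite{src}, then the optimal number of rounds on every fixed network is $\tilde\Theta(\epsilon^{-5})$, however many local updates are allowed.
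\end{Remark}

\begin{Remark}
By (b), some node must make $\Omega(\ell^5\delta^4\Delta\sigma^2/(n\epsilon^8))$ calls. The leading SFO term is thus optimal in all parameters, up to logarithms. For bounded $n$, including a single machine, the whole SFO bound is optimal in the same sense. Both terms in (b) exceed their concave counterparts by $(\ell\delta/\epsilon)^2$.
\end{Remark}

\subsection{Proof Sketch}

We rely on two known results. All other proofs are given in full in the appendix.

\begin{Proposition}[\cite{dd} and Danskin's theorem]\label{prop:moreau}
Under Assumption~\ref{a:smooth}, $\Phi$ is $\ell$-weakly convex. Its subgradients at $x$ are the vectors $\E_{y\sim\nu}\nabla_xf(x,y)$, where $\nu$ is a distribution on the maximizers of $f(x,\cdot)$. The minimizer $\hat x$ defining $\varphi(x)$ is unique, and $\nabla\varphi(x)=2\ell(x-\hat x)\in\partial\Phi(\hat x)$.
\end{Proposition}

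\begin{Proposition}[\cite{lan}]\label{prop:lan}
Consider a concave $2\ell$-smooth function on $\Y$, with unbiased gradient estimates of variance at most $\bar\sigma^2$. After $k$ gradient queries in $\Y$, accelerated stochastic approximation returns a point of $\Y$ with expected suboptimality $O(\ell\delta^2/k^2+\bar\sigma\delta/\sqrt k)$.
\end{Proposition}

The first two lemmas show that the attack keeps the accelerated rate $1/k^2$ under noise. Both hold for any fixed local models.

\begin{lemma}\label{lem:test}
Let $b_y$ be as in Theorem~\ref{thm:upper}.
\begin{enumerate}
\item[(i)] If $\lmax(H)\ge\lambda$, then $\textsc{Test}(\lambda)$ accepts with probability at least $3/4$.
\item[(ii)] If $\lmax(H)\le\lambda-h$, it accepts with probability at most $1/4$.
\item[(iii)] If $\lmax(H)\le\lambda+2h$, then $\E[(\lambda-u^\top Hu)_+\mathbf 1_{\rm accept}]=O(\ell J/k^2)$.
\end{enumerate}
\end{lemma}

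\begin{lemma}\label{lem:attack}
\textsc{Attack} uses $O(kJ\log^2k)$ averages. Its truncated error $e=\min\{\max_\Y\cQ-\cQ(y),\,4\ell\delta^2\}$ satisfies $\E e\le\gamma$, where $\gamma=O(\ell\delta^2J/k^2)$.
\end{lemma}

The next lemma shows that one epoch approximates a proximal step, with no bound on heterogeneity.

\begin{lemma}\label{lem:epoch}
Let $K\ge6$ and let $\hat w_t$ be the minimizer defining $\varphi(w_t)$. Conditionally on $w_t$,
\[
\E\|w_{t+1}-\hat w_t\|^2\le\tfrac12\|w_t-\hat w_t\|^2+2\gamma/\ell+10\delta^2/K^2.
\]
\end{lemma}

Theorem~\ref{thm:upper} follows by telescoping $\varphi$.

For the lower bound, let $s\asymp\ell\delta/\epsilon$ and $N\asymp\ell\Delta/\epsilon^2$. The hard instance has $N$ stages. In each stage the adversary has an $s^2$-dimensional space of best responses. The model must suppress most of this space before the next stage becomes active, and every approximate stationary point has completed all stages (Lemma~\ref{lem:stat}).

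The difficulty is that one vector can carry pieces of many best responses, so an algorithm might compute them in superposition. We exclude this with an invariant. The vectors available to the algorithm stay in a subspace closed under a shift operator. Each dimension added to such a subspace captures only $O(1/s)$ of one best response, in total (Lemma~\ref{lem:overlap}). A stage therefore costs $\Omega(s^3)$ messages. Work done in advance does not help, because each target is hidden among many decoys until its stage is active.

\section{Conclusion}

For models with a free input bias, strongly concave universal adversarial training has the stationary points of clean training. For indefinite quadratic adversaries, we determined the optimal communication and the optimal leading sample complexity up to logarithms, and attained both with local updates and gradient tracking.

The complexity results concern Euclidean balls and globally smooth losses, and the hard instances are not tied to a particular architecture. The communication bound is for span algorithms. A bound in bits for arbitrary protocols remains open, as does the optimal dependence of the number of rounds on the network diameter.

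\begin{thebibliography}{99}\small
\bibitem{uap} S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, P. Frossard. Universal adversarial perturbations. CVPR, 2017.
\bibitem{uat} A. Shafahi et al. Universal adversarial training. AAAI, 2020.
\bibitem{src} S. Ghiasvand, A. Reisizadeh, M. Alizadeh, R. Pedarsani. Robust decentralized learning with local updates and gradient tracking. arXiv:2405.00965, 2024.
\bibitem{scaffold} S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
\bibitem{kgt} Y. Liu, T. Lin, A. Koloskova, S. Stich. Decentralized gradient tracking with local steps. arXiv:2301.01313, 2023.
\bibitem{proxskip} K. Mishchenko, G. Malinovsky, S. Stich, P. Richt\'arik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.
\bibitem{sliding} G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. Math. Program., 2020.
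\bibitem{deng} Y. Deng, M. Mahdavi. Local stochastic gradient descent ascent: Convergence analysis and communication efficiency. AISTATS, 2021.
\bibitem{sharma} P. Sharma, R. Panda, G. Joshi, P. Varshney. Federated minimax optimization: Improved convergence analyses and algorithms. ICML, 2022.
\bibitem{lin} T. Lin, C. Jin, M. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.
\bibitem{sapd} X. Zhang, N. S. Aybat, M. G\"urb\"uzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. NeurIPS, 2022.
\bibitem{wu} Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.
\bibitem{pan} S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.
\bibitem{jin} C. Jin, P. Netrapalli, M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? ICML, 2020.
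\bibitem{dd} D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.
\bibitem{obr} D. Ostrovskii, B. Barazandeh, M. Razaviyayn. Nonconvex-nonconcave min-max optimization with a small maximization domain. arXiv:2110.03950, 2021.
\bibitem{cd} Y. Carmon, J. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. NeurIPS, 2018.
\bibitem{hk} N. Ho-Nguyen, F. K{\i}l{\i}n\c{c}-Karzan. A second-order cone based approach for solving the trust-region subproblem and its variants. SIAM J. Optim., 2017.
\bibitem{xu} P. Xu, B. He, C. De Sa, I. Mitliagkas, C. R\'e. Accelerated stochastic power iteration. AISTATS, 2018.
\bibitem{jain} P. Jain, C. Jin, S. Kakade, P. Netrapalli, A. Sidford. Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. COLT, 2016.
\bibitem{dg} D. Davis, B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. SIAM J. Optim., 2019.
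\bibitem{ser} M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
\bibitem{cdhs} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
\bibitem{acd} Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
\bibitem{as} Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
\bibitem{bn} A. Bakshi, S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191, 2023.
\bibitem{geom} S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, P. Frossard, S. Soatto. Robustness of classifiers to universal perturbations: A geometric perspective. ICLR, 2018.
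\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:collapse}}

(a) For fixed $y$, the map $(V,\beta,\theta)\mapsto(V,\beta+Vy,\theta)$ is linear and invertible. The chain rule gives the claim.

(b) Translating $y$ amounts to changing $\beta$. Hence $f(x,\cdot)$ is concave near every point of $\R^q$, and so it is concave on $\R^q$. A concave function on $\R^q$ that is bounded below is constant.

(c) The maximizer is unique, so $\nabla\Phi_\lambda(x)=\nabla_xf(x,y^*)$. By \eqref{eq:absorb}, $\nabla_yf=V^\top\nabla_\beta f$. Let $\psi=f(x,\cdot)-\frac\lambda2\|\cdot\|^2$. Since $0\in\Y$, optimality gives $\ip{\nabla\psi(y^*)}{y^*}\ge0$. Therefore
\begin{align*}
\lambda\|y^*\|^2&\le\ip{V^\top\nabla_\beta f(x,y^*)}{y^*},\\
\mu\|y^*\|^2&\le\ip{\nabla\psi(0)-\nabla\psi(y^*)}{y^*}\le\ip{V^\top\nabla_\beta\mathcal L(x)}{y^*}.
\end{align*}
These give the two inequalities. If either gradient vanishes, then $y^*=0$ and the two gradients are equal. \done

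\subsection{Proof of Intermediate Lemmas and Theorem~\ref{thm:upper}}

\textit{Proof of Lemma~\ref{lem:test}.}
For $y\in\Y$, the estimate $\hat g+\hat Hy$ has variance at most $\bar\sigma^2=\sigma^2/(nb_y)$. Averaging this bound at $y$ and $-y$ gives $\E\|(\hat H-H)v\|^2\le\bar\sigma^2\|v\|^2/\delta^2$ for all $v$. Put $M=I+(H-\lambda I)/(2\ell)\succeq0$ and $\Xi_t=\hat M_t-M$. By the choice of $b_y$,
\[
\E\|\Xi_tv\|^2\le\frac{\vartheta}{8k^3}\|v\|^2,\qquad\text{where }\vartheta=\frac1{100J}.
\]

Let $U_t$ be the Chebyshev polynomials of the second kind, and let $\kappa_t=U_t(\max\{1,\lmax(M)\})$. Then $\|U_t(M)\|_{\rm op}\le\kappa_t$, and $\kappa_t$ increases with $t$. The identity $U_aU_b=\sum_{i=0}^{\min(a,b)}U_{a+b-2i}$ gives $\kappa_{t-1-j}\kappa_j\le k\kappa_t$ for $j<t\le k$. We will also use
\begin{equation}\label{eq:cheb}
(1-z)U_t(z)^2\le1\qquad(0\le z\le1).
\end{equation}
Solving the recurrence gives
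\begin{equation}\label{eq:duh}
\hat U_t=U_t(M)+2\sum_{j<t}U_{t-1-j}(M)\,\Xi_j\hat U_j,
\end{equation}
and the summands are martingale differences. We claim that, for unit $v$ and $t\le k$,
\begin{equation}\label{eq:var}
\E\|(\hat U_t-U_t(M))v\|^2\le\vartheta\kappa_t^2,\qquad \E\|\hat U_tv\|^2\le(1+\vartheta)\kappa_t^2.
\end{equation}
By induction, the first quantity is at most $4\cdot\frac{\vartheta}{8k^3}\sum_{j<t}\kappa_{t-1-j}^2\cdot2\kappa_j^2\le\vartheta\kappa_t^2$. The second bound follows from the first.

(i) Let $z$ be a unit top eigenvector of $M$, let $\varrho=\kappa_k/(k+1)\ge1$, and let $\hat P$ be the product of the $J$ filters. Then $z^\top\hat Pz$ has mean $\varrho^J$. By \eqref{eq:var}, its variance is at most $((1+\vartheta)^J-1)\varrho^{2J}\le0.011\varrho^{2J}$. So $z^\top\hat Pz\ge1/2$, except with probability $0.044$.

Given $\hat P$, the variable $z^\top v_J$ is a centered Gaussian with standard deviation $\|\hat P^\top z\|\ge z^\top\hat Pz$. Outside two further events, each of probability at most $0.04$, we have $\|v_J\|\ge1/40$ and $\|v_0\|\le5\sqrt q$. Then $\|v_J\|\ge2^{-J}\|v_0\|$, and the test accepts.

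(ii) Now $\lmax(M)\le1-16/k^2$. So $\kappa_k=k+1$, and $\|U_k(M)\|_{\rm op}\le k/4$ by \eqref{eq:cheb}. By \eqref{eq:var} and Markov's inequality, a given filter causes acceptance with probability at most $16\vartheta$. The total is at most $16J\vartheta<1/4$.

(iii) Now $\lmax(M)\le1+32/k^2\le\cosh(8/k)$, so $\kappa_k\le\exp(8)(k+1)$. Let $Z$ be the square root of the positive part of $I-M$. By \eqref{eq:cheb}, $\|ZU_t(M)\|_{\rm op}\le1$. For unit $v$, \eqref{eq:duh} and \eqref{eq:var} give
\[
\E\|Z\hat U_kv\|^2\le1+\vartheta\kappa_k^2/k^2=O(1).
\]
If the test accepts at index $j$, then
\[
\lambda-u^\top Hu=2\ell\,u^\top(I-M)u\le2\ell\|Zu\|^2\le8\ell\|Zv_j\|^2/\|v_{j-1}\|^2.
\]
Given $v_{j-1}\ne0$, the right side has expectation $O(\ell/k^2)$. Summing over $j$ proves the claim. \done

\noindent\textit{Proof of Lemma~\ref{lem:attack}.}
There are $O(\log^2k)$ tests, each using $kJ$ averages. By Lemma~\ref{lem:test}(i)--(ii) and Hoeffding's inequality, with probability at least $1-k^{-2}$ every bisection interval $[\lambda_-,\lambda_+]$ satisfies $\lambda_--h\le\lmax(H)\le\lambda_+$. The complementary event contributes at most $4\ell\delta^2/k^2$ to $\E e$. So we may condition on Step 1 and assume
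\[
\bar\lambda-2h\le\lmax(H)\le\bar\lambda.
\]

In Step 2, trial $i$ is reached with probability at most $4^{1-i}$, and all trials fail with probability at most $k^{-2}$. Always $0\le\bar\lambda-u^\top Hu\le2\ell$. Lemma~\ref{lem:test}(iii) therefore gives $\E[\bar\lambda-u^\top Hu]=O(\ell J/k^2)$.

The function $\tilde\cQ$ is concave and $2\ell$-smooth, and it dominates $\cQ$ on $\Y$. Also $\bar\sigma\le\ell\delta k^{-3/2}$. By Proposition~\ref{prop:lan},
\[
\E\tilde\cQ(y')\ge\max_\Y\cQ-O(\ell\delta^2/k^2).
\]
If $\bar\lambda\le0$, then $\tilde\cQ=\cQ$ and we are done. Otherwise, in Step 4 we have $\E t=0$ and $\E t^2=-t_-t_+=\delta^2-\|y'\|^2$. Hence
\[
\E_t\,\cQ(y'+tu)=\cQ(y')+\tfrac12u^\top Hu\,(\delta^2-\|y'\|^2)\ge\tilde\cQ(y')-\tfrac{\delta^2}2(\bar\lambda-u^\top Hu).
\]
Taking expectations finishes the proof. \done

\noindent\textit{Proof of Lemma~\ref{lem:epoch}.}
Write $w=w_t$, $\hat w=\hat w_t$ and $R=\|w-\hat w\|$. On tuples $X=(x_1,\dots,x_n)$, use the inner product $\frac1n\sum_i\ip{x_i}{x_i'}$. Define
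\[
\Psi(X,y)=\frac1n\sum_i\big[f_i(x_i,y)+\ell\|x_i-w\|^2\big].
\]
This function is $\ell$-strongly convex and $3\ell$-smooth in $X$. Let $X^*=(\hat w,\dots,\hat w)$. By Proposition~\ref{prop:moreau}, there is a distribution $\nu$ on the maximizers of $\Psi(X^*,\cdot)$ such that the components of $G^*=\E_\nu\nabla_X\Psi(X^*,\cdot)$ sum to zero. Put $C^*=-G^*$ and $C=(c_1,\dots,c_n)$, and define
\[
\mathcal H=\|X-X^*\|^2+K^2\eta^2\|C-C^*\|^2.
\]

Consider one local step. Let $G=\nabla_X\Psi(X,y)$, let $\hat G$ be its estimate, and let $\rho=\|X-X^*\|$. Add the strong convexity inequalities for $\Psi(\cdot,y)$ at $X$ and for $\E_\nu\Psi$ at $X^*$. This gives
\[
\ip{G-G^*}{X-X^*}\ge\ell\rho^2+[\Psi(X,y)-\E_\nu\Psi(X,\cdot)]+[\E_\nu\Psi(X^*,\cdot)-\Psi(X^*,y)].
\]
The first bracket is at least $\cQ(y)-\max_\Y\cQ$, and the second is nonnegative. Moreover $\|\nabla_X\Psi(X^*,y)-G^*\|\le2\ell\delta$. So the left side is also at least $\ell\rho^2-2\ell\delta\rho\ge\frac34\ell\rho^2-4\ell\delta^2$. We conclude that
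\[
\ip{G-G^*}{X-X^*}\ge\tfrac34\ell\rho^2-e,\qquad \|G-G^*\|\le3\ell\rho+2\ell\delta.
\]
The variance of $\hat G$ is at most $\ell^2\delta^2$, and $\eta\ell=K^{-2}\le1/36$. Therefore
\begin{equation}\label{eq:contr}
\E\|X-X^*-\eta(\hat G-G^*)\|^2\le(1-K^{-2})\rho^2+2\eta\gamma+9\eta^2\ell^2\delta^2.
\end{equation}

Let $A=\tilde X-X^*$, let $\bar A$ be its projection onto constant tuples, and let $Z=C-C^*$. The components of $Z$ always sum to zero. Without synchronization, the new value of $\mathcal H$ is $\|A\|^2+K^2\eta^2\|Z\|^2$. With synchronization it is $\|\bar A\|^2+\|K\eta Z+A-\bar A\|^2$, which exceeds the former by $2K\eta\ip ZA$. Its mean over the coin is thus
\[
\|A+\eta Z\|^2+(1-K^{-2})K^2\eta^2\|Z\|^2.
\]
Since $A+\eta Z=X-X^*-\eta(\hat G-G^*)$, inequality \eqref{eq:contr} gives
\[
\E\mathcal H^+\le(1-K^{-2})\mathcal H+K^{-2}\big(2\gamma/\ell+9\delta^2/K^2\big).
\]

At the start of the epoch, $C-C^*$ is the centered version of the tuple $(\E_\nu\nabla_xf_i(\hat w,\cdot)-\hat g_i)_i$. So $\E\|C-C^*\|^2\le\ell^2(R^2+2\delta^2)$, and $\E\mathcal H\le(1+K^{-2})R^2+2\delta^2/K^2$. After $K^2$ steps this initial term has shrunk by a factor of at least $\exp(1)$. Finally, $\|w_{t+1}-\hat w\|^2\le\mathcal H$. \done

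\noindent\textit{Proof of Theorem~\ref{thm:upper}.}
By the definition of $\varphi$,
\[
\varphi(w_{t+1})\le\Phi(\hat w_t)+\ell\|w_{t+1}-\hat w_t\|^2=\varphi(w_t)-\ell\|w_t-\hat w_t\|^2+\ell\|w_{t+1}-\hat w_t\|^2.
\]
Apply Lemma~\ref{lem:epoch} and sum over $t$. Since $\|\nabla\varphi(w_t)\|=2\ell\|w_t-\hat w_t\|$ and $\varphi(0)-\inf\varphi\le\Delta$,
\[
\frac1T\sum_{t<T}\E\|\nabla\varphi(w_t)\|^2\le\frac{8\ell\Delta}T+16\ell\gamma+\frac{80\ell^2\delta^2}{K^2}\le\epsilon^2.
\]
There are $T(K+2)$ model averages in expectation and $\tilde O(TK^2k)$ perturbation averages. Each node makes $\tilde O(TK^2(kb_y+b_x))$ calls. Substituting the parameters gives the stated bounds. \done

\subsection{The Hard Instance}

The notation from here on is independent of the previous subsection. Fix integers $s\ge2$, $N\ge1$, $M\ge1$ and $m\in\{1,s\}$. Put
\[
\tau=\lfloor ms^2/2\rfloor,\qquad L=2N\tau+16m,\qquad \omega=\sqrt{1-1/(16m)}.
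\]

\paragraph{One path.} On $\R^L$, let $S$ be the shift with $(Sv)_l=v_{l+1}$ for $l<L$ and $(Sv)_L=0$. Let $\Gamma_0$, $\Gamma_1$ and $\Gamma_*$ project onto the even coordinates, the odd coordinates and the last coordinate. Define
\[
D=S-\omega(I-\Gamma_*),\qquad B_i=2^{17}(m/s)^2D^\top\Gamma_iD\quad(i=0,1),\qquad B=B_0+B_1.
\]
Nonzero rows of $D$ with the same parity are orthogonal and have equal norms. So each $B_i$ is a multiple of a projector. Also $\|B\|_{\rm op}\le2^{19}(m/s)^2$.

The kernel of $D$ is spanned by the unit vector $\phi$ with $\phi_l=\phi_1\omega^{l-1}$. Since $\omega^{2L}\le1/2$, we have $\phi_1^2\le1/(8m)$. Let $\phi'$ agree with $\phi$ on the first $m$ coordinates and vanish elsewhere. Then
\[
1/17\le1-\omega^{2m}\le\|\phi'\|^2\le1/8.
\]
Put $\pi=\sqrt{7/8}\,\phi'/\|\phi'\|^2$. Then $\ip\pi\phi^2=7/8$ and $\|\pi\|^2\le15$.

The nonzero singular values of $D$ are at least $1-\omega\ge1/(32m)$, because $\|D^\top v\|\ge(1-\omega)\|v\|$ whenever $v_L=0$. Thus $s^2B\succeq128(I-\phi\phi^\top)$. For $v=t\phi+v'$ with $v'\perp\phi$, Young's inequality gives $\ip\pi v^2\le t^2+120\|v'\|^2$. Hence $\pi\pi^\top\preceq\phi\phi^\top+s^2B$.

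\paragraph{One stage.} Let $\mathbb V=\R^M\otimes\R^{s^2}\otimes\R^L$. The operators above act on the last factor, whose coordinates we call \emph{layers}. For an \emph{index} $a\in[M]$, put
\[
\Pi_a=e_ae_a^\top\otimes I\otimes\phi\phi^\top,\qquad P_a=e_ae_a^\top\otimes I\otimes\pi\pi^\top.
\]
The matrix $\Pi_a$ is a projector of rank $s^2$, and
\begin{equation}\label{eq:op}
\alpha P_a-s^2B\preceq\alpha\Pi_a\qquad(0\le\alpha\le1).
\end{equation}

\paragraph{The function.} The variables are $y=(y_1,\dots,y_N)\in\mathbb V^N$ with $\|y\|\le s$, and $x=(X_1,\dots,X_N)$, where each $X_j$ is a symmetric matrix on $\mathbb V$. Given indices $a_1,\dots,a_N$, let $E_j=\Pi_{a_j}/s$ and $r_j=\|X_j-E_j\|$. Note that $\|E_j\|=1$.

Fix smooth nonincreasing functions $\chi_1,\chi_2,\chi_3$ on $[0,\infty)$, constant on $[0,1/4]$, such that:
\begin{itemize}
\item $\chi_1=1$ on $[0,1/3]$, $\chi_1=0$ on $[1/2,\infty)$, and $|\chi_1'|\le10$;
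\item $\chi_2'\le-152$ on $[1/3,1/2]$, and $\chi_2=0$ on $[2/3,\infty)$;
\item $\chi_3'\le-2$ on $[1/2,3]$, and $\chi_3=0$ on $[4,\infty)$.
\end{itemize}
Fix also a smooth concave nondecreasing $\upsilon$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. Let $\Upsilon(X)=s\,\upsilon(\|X\|/s)\,X/\|X\|$, so that $\Upsilon(X)=X$ for $\|X\|\le s$.

Set $\alpha_j=\chi_1(r_j)$ for $j\in[N]$, with $\alpha_0=1$ and $\alpha_{N+1}=0$. Define
\begin{align*}
A_j&=\alpha_{j-1}P_{a_j}-s^2B-s\Upsilon(X_j),\\
f(x,y)&=\sum_{j=1}^N\Big[\tfrac12\|X_j\|^2-\alpha_j\ip{E_j}{X_j}-\chi_2(r_j)-\alpha_{j+1}\chi_3(r_j)+s^{-2}y_j^\top A_jy_j\Big].
\end{align*}
Let $B'$ be the matrix $B_i$ with $i\equiv m\pmod 2$, and let $B''$ be the other one. We split $f=f'+f''$, where $f'=-\sum_jy_j^\top B'y_j$.

\begin{lemma}\label{lem:smooth}
There are universal constants $\ell_0\ge1$ and $\Delta_0$ such that $f$, $3f'$ and $3f''$ are $\ell_0$-smooth on $\{\|y\|\le s\}$, and $\Phi(0)-\inf\Phi\le\Delta_0N$.
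\end{lemma}

\noindent\textit{Proof.}
The functions $\chi_i(r_j)$ and $\alpha_j\ip{E_j}{X_j}$, and their first two derivatives, are bounded by universal constants. We also have $\|\Upsilon\|=O(s)$, and the first two derivatives of $\Upsilon$ have operator norms $O(1)$ and $O(1/s)$. Since $\|y_j\|\le s$, the terms $s^{-1}y_j^\top\Upsilon(X_j)y_j$ and $s^{-2}\alpha_{j-1}y_j^\top P_{a_j}y_j$ have bounded Hessians. So do the terms $y_j^\top B_iy_j$. Each term involves at most two adjacent stages, so the full Hessians are bounded.

For the gap, \eqref{eq:op} gives $\Phi(0)\le1$, while $\Phi(x)\ge f(x,0)\ge-O(N)$. \done

\begin{lemma}\label{lem:stat}
If $\partial\Phi(x)$ contains a vector of norm less than $1/4$, then $r_N<1/3$. Consequently, the envelope $\varphi$ with parameter $\ell_0$ satisfies $\|\nabla\varphi(x)\|\ge1/4$ whenever $r_N>2/3$.
\end{lemma}

\noindent\textit{Proof.}
Let $\zeta=\E_\nu\nabla_xf(x,\cdot)$ be a subgradient with $\|\zeta\|<1/4$. Put $\Sigma_j=s^{-2}\E_\nu y_jy_j^\top\succeq0$ and $\Lambda=\max\{0,\max_j\lmax(A_j)\}$. Since $\nu$ is supported on maximizers,
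\[
\sum_j\tr\Sigma_j\le1,\qquad\ip{\Sigma_j}{A_j}\ge0,\qquad\sum_j\ip{\Sigma_j}{A_j}=\Lambda.
\]

\emph{Step 1: every $\|X_j\|<2$.} Suppose $\|X_j\|\ge2$, so that $r_j\ge1$. The $\chi_3$ term contributes to $\zeta_j$ a nonnegative multiple of $X_j-E_j$, whose inner product with $X_j$ is nonnegative. By concavity of $\upsilon$, the derivative of $\Upsilon$ at $X_j$ in direction $X_j$ is $\theta\Upsilon(X_j)$ for some $\theta\in[0,1]$. From $\ip{\Sigma_j}{A_j}\ge0$ and \eqref{eq:op}, we get $s\ip{\Sigma_j}{\Upsilon(X_j)}\le1$. So $\ip{\zeta_j}{X_j}\ge\|X_j\|^2-1$ and $\|\zeta_j\|\ge3/2$, a contradiction.

Thus $\Upsilon$ is the identity near each $X_j$, and
\[
\zeta_j=X_j-\alpha_jE_j+t_j(X_j-E_j)-s\Sigma_j.
\]
Here $t_j=0$ if $r_j\le1/4$, and otherwise
\[
t_jr_j=-\chi_2'(r_j)-\alpha_{j+1}\chi_3'(r_j)-\chi_1'(r_j)\big[\ip{E_j}{X_j}+\chi_3(r_{j-1})-\ip{P_{a_{j+1}}}{\Sigma_{j+1}}\big],
\]
where bracketed terms with index $0$ or $N+1$ are omitted. If $r_j\in[1/3,1/2]$, the bracket is at least $-15$, so $t_jr_j\ge2$. Elsewhere $\chi_1'=0$, so $t_j\ge0$. By \eqref{eq:op}, for every $z\ge\alpha_{j-1}$,
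\begin{equation}\label{eq:push}
-s\ip{\Sigma_j}{X_j-zE_j}=\ip{\Sigma_j}{z\Pi_{a_j}-sX_j}\ge\ip{\Sigma_j}{A_j}\ge0.
\end{equation}

\emph{Step 2: the completed stages form a prefix.} Taking $z=1$ in \eqref{eq:push} gives $\ip{\zeta_j}{X_j-E_j}\ge t_jr_j^2-r_j$. Hence $t_jr_j<2$ for all $j$. So no $r_j$ lies in $[1/3,1/2]$, and each $\alpha_j$ is $0$ or $1$. If $\alpha_j=0$ and $\alpha_{j+1}=1$, then $r_j\in(1/2,3)$, and the $\chi_3$ term gives $t_jr_j\ge2$. This is impossible, so $\alpha_j$ is nonincreasing in $j$.

\emph{Step 3: the prefix is everything.} Otherwise, let $j\le N$ be the first index with $\alpha_j=0$. Put $z_i=1$ for $i\le j$ and $z_i=t_i/(1+t_i)$ for $i>j$. Let $x^\circ=(z_iE_i)_i$. Then $z_i\ge\alpha_{i-1}$ for all $i$, and
\[
\zeta_i+s\Sigma_i=(1+t_i)(X_i-z_iE_i)+\mathbf 1_{i=j}E_j.
\]
Summing \eqref{eq:push} over the stages gives
\[
\ip\zeta{x-x^\circ}\ge\|x-x^\circ\|^2+\ip{E_j}{X_j}-1+\Lambda.
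\]
Since $\alpha_{j-1}=1$, we have $\Lambda\ge\ip{\Pi_{a_j}/s^2}{A_j}=7/8-\ip{E_j}{X_j}$. So $\ip\zeta{x-x^\circ}\ge\|x-x^\circ\|^2-1/8$. As $\|x-x^\circ\|\ge r_j>1/2$, this gives $\|\zeta\|>1/4$, a contradiction.

For the last claim, suppose $\|\nabla\varphi(x)\|<1/4$. By Proposition~\ref{prop:moreau}, $\hat x$ has $r_N<1/3$ and lies within $1/8$ of $x$. So $x$ has $r_N<2/3$. \done

We next measure how much of a target a subspace $\cK\subseteq\mathbb V$ contains. With $\mathrm{Proj}_\cK$ the orthogonal projector, define the \emph{overlap}
\[
o_a(\cK)=s^{-2}\tr(\mathrm{Proj}_\cK\Pi_a)=\|\mathrm{Proj}_\cK\,\Pi_a/s\|^2.
\]
It is monotone in $\cK$. Let $\cN$ be the space of vectors supported on the first $m$ layers. It contains the range of every $P_a$, and $o_a(\cN)\le1/8$.

Given $Q\ge1$ seed vectors in $\mathbb V$, let $G\subseteq\R^M\otimes\R^{s^2}$ be the span of all their layers. Put $\cG=G\otimes\R^L$, so that $\dim\cG\le QL^2$. An \emph{extension} replaces $\cK$ by $\cK+\operatorname{span}\{B_iv\}$, for some $v\in\cK$ and $i\in\{0,1\}$.

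\begin{lemma}\label{lem:overlap}
Start from $\cK=\cN+\cG$ and make at most $2N\tau$ arbitrary extensions.
\begin{enumerate}
\item[(i)] Each extension increases $\sum_ao_a(\cK)$ by at most $1/(8ms^2)$.
\item[(ii)] At any time, at most $2QL^2$ indices $a$ have $o_a(\cK)>1/4$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.}
We first show two facts by induction. After $t$ extensions, $\cK$ is invariant under $S,\Gamma_0,\Gamma_1,\Gamma_*$. Also, each vector of $\cK$ is a vector of $\cG$ plus a vector supported on the first $m+t$ layers.

Both facts hold for $t=0$. For an extension by $B_iv$, put $w=\Gamma_iDv\in\cK$. The last layer of $w$ is zero, so $B_iv$ is a positive multiple of $S^\top w-\omega w$. The extension therefore adds $S^\top w$, which gives the second fact. For the first, note that $SS^\top w=w$ and that $S^\top w$ is supported on layers of one parity. Finally, $\Gamma_*S^\top w\in\cG$ because $m+t+1<L$.

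Now let $\cK\subset\cK^+$ be any $S$-invariant subspaces whose dimensions differ by one. Let $u\in\cK^+$ be a unit vector orthogonal to $\cK$. Since $S$ is nilpotent, it acts as zero on $\cK^+/\cK$, so $Su\in\cK$. Put $v=\sum_{l\ge0}\omega^lS^lu$. Then $v=u+\omega Sv$ and $Sv\in\cK$. Writing $v^{[l]}$ for layer $l$,
\[
\|v^{[1]}\|^2+\|Sv\|^2=\|v\|^2=1+\omega^2\|Sv\|^2.
\]
So $\|v^{[1]}\|\le1$. Since $v^{[1]}=\sum_l\omega^{l-1}u^{[l]}$,
\[
\sum_a\big[o_a(\cK^+)-o_a(\cK)\big]=s^{-2}\Big\|\sum_l\phi_lu^{[l]}\Big\|^2=s^{-2}\phi_1^2\|v^{[1]}\|^2\le\frac1{8ms^2}.
\]
This proves (i).

For (ii), nilpotency gives a chain of $S$-invariant subspaces from $\cN$ to $\cK$ that grows one dimension at a time. It has at most $QL^2+L\le2QL^2$ steps, and each adds at most $1/8$ to the total overlap. An index with $o_a(\cK)>1/4$ has gained more than $1/8$. \done

\subsection{Proof of Theorem~\ref{thm:lower}}

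Draw $a_1,\dots,a_N$ independently and uniformly from $[M]$. The two parts use the following instances.

For (a), take $m=s$ and exact oracles. Let the two sides of the cut have $n'$ and $n''$ nodes. Nodes on the first side hold $(n/n')f'$, and nodes on the second hold $(n/n'')f''$. A \emph{charged event} is a perturbation vector crossing the cut. Assume there are fewer than $N\tau$ of them.

For (b), draw independent Haar orthogonal maps $O_1,\dots,O_N$ of $\mathbb V$. In stage $j$, conjugate $B$, $P_{a_j}$ and $E_j$ by $O_j$. This is an orthogonal change of variables, so Lemmas~\ref{lem:smooth} and~\ref{lem:stat} still hold. Every node holds this function. A sample replaces $B$ by $\xi B/p$, where $\xi\sim\mathrm{Bernoulli}(p)$. A \emph{charged event} is a call with $\xi=1$. Assume there are at most $N\tau/(8p)$ calls, and put $Q=\lceil N\tau/p\rceil$. By Markov's inequality, there are fewer than $N\tau$ charged events with probability at least $7/8$.

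\paragraph{A truncated run.} A query is in \emph{phase} $i$ if the number of earlier charged events lies in $[(i-1)\tau,i\tau)$. We treat the output as a final query. In the \emph{truncated run}, a query in phase $i$ is answered with $\alpha_j$ and $\chi_2(r_j)$ replaced by zero for all $j\ge i$. This run stops after $N\tau$ charged events, or as soon as the algorithm would break its rules.

Call stage $j$ \emph{safe} if every query of the truncated run in phases $1,\dots,j$ has $r_j>2/3$. If all stages are safe, the truncation changes no answer, and the true and truncated runs coincide. If, in addition, there are fewer than $N\tau$ charged events, then the output has $r_N>2/3$.

Fix a stage $j$. In phases $1,\dots,j$, the only terms of the truncated function that involve $X_j$, $y_j$, $a_j$ or $O_j$ are
\begin{equation}\label{eq:trunc}
\tfrac12\|X_j\|^2+s^{-2}y_j^\top\big(\alpha_{j-1}P_{a_j}-s^2B-s\Upsilon(X_j)\big)y_j,
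\end{equation}
with $P_{a_j}$ and $B$ conjugated in part (b). Before phase $j$, $\alpha_{j-1}$ is replaced by zero, so the answers do not depend on $a_j$.

In each part we will construct a space $\cK$ that starts at $\cN+\cG$ and undergoes at most two extensions per charged event. Its value at the start of phase $j$ will be independent of $a_j$. By Lemma~\ref{lem:overlap}, except with probability $2QL^2/M$,
\begin{equation}\label{eq:small}
o_{a_j}(\cK)\le\frac14+\frac{2\tau}{8ms^2}\le\frac38\qquad\text{throughout phases }1,\dots,j.
\end{equation}
We will also use the following fact. A matrix $X$ within distance $2/3$ of a unit-norm matrix $E$ is nonzero and satisfies
\begin{equation}\label{eq:angle}
\ip{X/\|X\|}{E}\ge\sqrt5/3>\sqrt{3/8}+1/8.
\end{equation}

\paragraph{Safety in part (a).} Form $\cG$ from the stage-$j$ components of the seeds. We maintain a $B'$-invariant space $\cK'$ for the first side and a $B''$-invariant space $\cK''$ for the second. Initially $\cK'=\cG$ and $\cK''=\cN+\cG$. The latter is $B''$-invariant because the row of $D$ joining layers $m$ and $m+1$ belongs to $B'$.

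When a vector with stage-$j$ component $v$ crosses to the first side, add $v$ and $B'v$ to $\cK'$. When it crosses to the second side, add $v$ and $B''v$ to $\cK''$. Invariance persists because $B'$ and $B''$ are multiples of projectors.

We claim that the stage-$j$ components of each side's perturbation vectors stay in its space. We also claim that every matrix $X_j$ held by any node has its range in $\cK''$. Messages and linear combinations preserve both claims. On the first side, the $x$-gradient is zero and the $y_j$-gradient is a multiple of $B'y_j$. On the second side, \eqref{eq:trunc} applies with $B''$ in place of $B$. There the $X_j$-gradient is a combination of $X_j$ and $y_jy_j^\top$, and the $y_j$-gradient lies in $\cN+\operatorname{span}\{B''y_j,X_jy_j\}$. So any number of oracle calls preserves both claims.

It follows that $\cK=\cK'+\cK''$ undergoes one extension per charged event. At the start of phase $j$ it is determined by the seeds and the earlier answers and choices, so it is independent of $a_j$. Under \eqref{eq:small}, every query satisfies
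\[
\ip{X_j}{E_j}=\ip{X_j}{\mathrm{Proj}_\cK E_j}\le\sqrt{3/8}\,\|X_j\|.
\]
By \eqref{eq:angle}, stage $j$ is safe.

\paragraph{Safety in part (b).} We sample $O=O_j$ gradually. We keep a subspace $\cR$ on which $O$ has been sampled, starting with $\cR=\cN$. This already determines $OP_aO^\top$ for every $a$. By \eqref{eq:trunc}, uncharged calls need no further information about $O$.

At a charged call, we must determine $OBO^\top y_j$. If $y_j\notin O\cR$, let $u$ be the unit vector along its component orthogonal to $O\cR$. Set $O^\top u$ to the normalized projection of a fresh standard Gaussian vector onto $\cR^\perp$, and add it to $\cR$. Now $v=O^\top y_j$ lies in $\cR$. Add $Bv$ to $\cR$ and sample its image under $O$. By invariance of Haar measure, this procedure gives the correct distribution. Given the past, $O$ remains uniform among the isometries from $\cR^\perp$ to $(O\cR)^\perp$.

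At most $N\tau\le Q$ Gaussian vectors are used. Draw them in advance, and form $\cG$ with them as seeds. At each charged call, extend $\cK$ by $B_0v$ and $B_1v$. Then $\cR\subseteq\cK$ at all times, and $\cK$ at the start of phase $j$ is independent of $a_j$. So \eqref{eq:small} bounds $o_{a_j}(\cR)$ as well.

Consider a query with $X_j\ne0$. Condition on $a_j$, on the query, and on the past, but not on the unused Gaussian vectors. Suppose $o_{a_j}(\cR)\le3/8$, and let $\hat X=X_j/\|X_j\|$. Write $\Pi_{a_j}=\sum_{i=1}^{s^2}v_iv_i^\top$ with orthonormal $v_i$. Decompose $v_i=v_i'+v_i''$ along $\cR$ and $\cR^\perp$. The terms $v_i'v_i'^\top$ sum to $\mathrm{Proj}_\cR\Pi_{a_j}\mathrm{Proj}_\cR$, so
\[
\ip{\hat X}{O\Pi_{a_j}O^\top/s}\le\sqrt{3/8}+\frac3s\sum_{i=1}^{s^2}\|\hat XOv_i''\|.
\]
Each $Ov_i''$ is uniform on a sphere of radius at most one, in a space of dimension at least $Ms^2(L-m)-2N\tau\ge Ms^2$. Hence $\E\|\hat XOv_i''\|\le1/(s\sqrt M)$, and the last term has mean at most $3/\sqrt M$. By \eqref{eq:angle} and Markov's inequality, the query has $r_j\le2/3$ with probability at most $24/\sqrt M$.

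Stage $j$ is therefore unsafe with probability at most $2QL^2/M+24(Q+1)/\sqrt M$.

\paragraph{Parameters.} Take $M=(10^3NQL)^2$. In both parts, all stages are then safe with probability at least $7/8$. By Lemma~\ref{lem:stat}, the output has $\|\nabla\varphi\|\ge1/4$ with probability at least $3/4$.

It remains to rescale. Put
\[
s=\Big\lfloor\frac{\ell\delta}{8\ell_0\epsilon}\Big\rfloor,\qquad
N=\Big\lfloor\frac{\ell\Delta}{256\,\ell_0\Delta_0\epsilon^2}\Big\rfloor,\qquad\theta=\frac\delta s.
\]
For small $c$, we have $s\ge2$ and $N\ge1$. Replace each function $F$ above by $(\ell\theta^2/\ell_0)F(x/\theta,y/\theta)$. The ball now has radius $\delta$. By Lemma~\ref{lem:smooth}, the local functions are $\ell$-smooth and the gap is at most $\Delta$. All gradients, including $\nabla\varphi$, are multiplied by $\ell\theta/\ell_0\in[8\epsilon,16\epsilon]$. Thus $\E\|\nabla\varphi\|^2\ge3\epsilon^2$ on average over the random instance, and hence on some fixed instance.

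With $m=s$, we have $N\tau=\Theta(Ns^3)=\Theta(\ell^4\delta^3\Delta/\epsilon^5)$. This proves (a). Taking $p=1$ also gives the second term of (b).

For the first term of (b), let $\sigma>0$, and take $m=1$ and $p=\min\{1,\,2^{48}\epsilon^2/(s^2\sigma^2)\}$. The gradient variance is zero if $p=1$. Otherwise it is at most
\[
(16\epsilon)^2\cdot\frac{4\|B\|_{\rm op}^2s^2}{p}\le\frac{2^{48}\epsilon^2}{s^2p}=\sigma^2.
\]
The call budget is then
\[
\frac{N\tau}{8p}=\Omega\Big(\frac{Ns^4\sigma^2}{\epsilon^2}\Big)=\Omega\Big(\frac{\ell^5\delta^4\Delta\sigma^2}{\epsilon^8}\Big).
\]
Using whichever of the two instances gives the larger budget proves (b). \done

\end{document}
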